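# A Polynomial Lower Bound for Computing Polynomially Large Gaussian Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of membership queries needed to estimate the Gaussian measure of a convex set in $\mathbb R^n$ that contains the unit ball and is promised to have measure at least $p$. For every $\delta\in(0,1/2]$ there is a $c>0$ such that, for large $n$, $n^{-c}\le p\le c$ and $n^{-c}\le\varepsilon\le 1/10$, relative error $\varepsilon$ requires $c\,p^{-1+\delta}\varepsilon^{-2}$ queries. Thus $n^{\Omega(1)}$ queries are necessary already for sets of measure $n^{-c}$. Together with the cubic algorithm of Cousins and Vempala, this shows that the complexity at $\varepsilon=1/10$ is $\min\{n,1/p\}^{\Theta(1)}$ for all large $n$ and $1/p$. For $n^{-c}\le p\le c$, we also show that $k\le n^c$ nearly independent samples from the restricted Gaussian require $c\,k\,p^{-1+\delta}$ queries.

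## 1 Introduction

Dyer, Frieze and Kannan [DFK91] showed that the volume of a convex body can be approximated with polynomially many membership queries. Lovász and Vempala [LV06] reduced the bound to $O^*(n^4)$, where $O^*$ hides logarithms and error parameters. For the standard Gaussian measure $\gamma$ of a convex set containing the unit ball $B_n$, Cousins and Vempala [CV14] obtained $O^*(n^3)$, with $O^*(n^2)$ queries for each sample after the first. The cubic bound was later extended to the volume of well-rounded bodies [CV18] and of general bodies [LPST26].

These bounds allow sets of exponentially small measure. In statistics and reliability analysis the situation is often different. The dimension is huge, and the probability $p$ is only small enough to make the $1/(p\varepsilon^2)$ draws of plain Monte Carlo inconvenient. Subset simulation [AB01] and related methods [GKH20] are designed for this regime. They pass through $O(\log(1/p))$ nested sets and run a Markov chain on each. Under suitable regularity assumptions, chains built on a Gaussian reference measure have spectral gaps that do not depend on the dimension [HSV14].

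Is convexity enough regularity? The isoperimetric inequality behind [CV14] is dimension-free, and so is the number of nested sets. One might therefore hope to replace $n^3$ by $n^{o(1)}\,\mathrm{polylog}(1/p)$. The nearly quadratic lower bounds for volume and sampling [RV08, Ve26] and the nearly cubic one for rounding [LPST26] do not exclude this, since they make no promise that the measure is large. We show that even $n^{o(1)}p^{-0.99}$ is impossible.

**Problem 1.1 (Gaussian volume).** Given a membership oracle for a convex set $K\supseteq B_n$ with $\gamma(K)\ge p$, output a number that lies in $(1\pm\varepsilon)\gamma(K)$ with probability at least $3/4$.

**Problem 1.2 (Gaussian sampling).** Given the same input, output $k$ points whose joint law is within total variation distance $1/2$ of $k$ independent samples from $\gamma$ conditioned on $K$.

**Theorem 1.1.** *For every $\delta\in(0,1/2]$ there is a $c>0$ such that the following hold for all sufficiently large $n$, all $p\in[n^{-c},c]$ and all $\varepsilon\in[n^{-c},1/10]$.*

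*(a) Every randomized algorithm for Problem 1.1 makes at least $c\,p^{-1+\delta}\varepsilon^{-2}$ queries in the worst case.*

*(b) Distinguishing $\gamma(K)\ge p$ from $\gamma(K)\le\exp(-n^{1/3})$ with probability $3/4$, for convex $K\supseteq B_n$, requires at least $c\,p^{-1+\delta}$ queries in the worst case.*

The dimension in this theorem is only polynomial in $1/p$. As a result, the complexity is determined up to a polynomial in every regime.

**Corollary 1.2.** *For $\varepsilon=1/10$ and all sufficiently large $n$ and $1/p$, the query complexity of Problem 1.1 is $\min\{n,1/p\}^{\Theta(1)}$.*

For the upper bound, take the better of Monte Carlo and [CV14]. For the lower bound, apply Theorem 1.1 with $\delta=1/2$ and the stronger promise $\gamma(K)\ge\max\{p,n^{-c}\}$.

**Theorem 1.3.** *For $\delta,c,n,p$ as in Theorem 1.1 and $1\le k\le n^c$, every randomized algorithm for Problem 1.2 makes at least $c\,k\,p^{-1+\delta}$ queries in the worst case.*

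So the cost of later samples cannot be amortized away. Both theorems hold even if the oracle returns the exact real value of the gauge of $K$. We know of no earlier lower bound that is polynomial in $n$ under such a promise. The constant $c$ that we obtain is very small.

Several ingredients have earlier sources. The basic random polytope is Nazarov's [Na03], which was used for query lower bounds in [CDNSW25]. Maxima whose terms must be uncovered in order go back to Nemirovski [Ne94], and random facets are used as noise to hide a direction in [LPST26]. Our trees of facets resemble Ruelle's cascades [Ru87]. The factor $\varepsilon^{-2}$ comes from a bias-testing argument, as in [GLL20].

## 2 Overview of results and techniques

Sections 2.1 and 2.2 are informal and are not used in the proofs.

### 2.1 Outline of the construction

The body is the ball of radius $\sqrt n$ with shallow cuts, arranged in $J=\Theta(\log(1/p))$ levels. Each level cuts a small constant fraction $\lambda$ of all directions, and a cut direction carries almost no Gaussian mass. Higher levels vary on finer angular scales and cut deeper, so they hide the lower ones.

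To see level $j$, an algorithm must first find a direction that escapes all higher levels. If that direction is cut at level $j$, it has to move a distance at which the higher levels look entirely new. The cost is therefore multiplied by about $1+\lambda$ per level, and the total is about $1/p$.

This reasoning has a gap. An algorithm can compute $k$ directional derivatives of a cut inside a tiny ball, and then escape the cut by a move that is $\sqrt k$ times shorter. Against $Q$ queries, one could separate consecutive scales by a power of $Q$, but this needs dimension $Q^{\Omega(\log Q)}$. A polynomial bound requires a constant ratio between scales.

We therefore replace each cut by a tree of cuts. Each generation is much shallower than the previous one but has much steeper gradients. Derivatives then reveal the leaves and say almost nothing about the root. Averaging away an early generation requires many well-separated queries that escape the higher levels, and such queries are expensive by induction.

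### 2.2 Outline of the analysis

We cover the queries that escape all levels above $j$ by balls of varying radii, weighted as in a Hausdorff content. Where the queries are crowded at some scale, we pay for a large ball and charge it to the crowd. Elsewhere a single tree can be simulated with very little information about its root, and the algorithm cannot escape that root by a short move. The expected weight of the cover drops by a factor of about $1+\lambda$ per level (Theorem 3.1).

### 2.3 Preliminaries

For $a\in\mathbb R^n$, a parameter $\tau\ge1$ and a unit vector $y$, the *score* is $u(y)=\tau(\langle a,y\rangle-\tau)$. Let
$$\mu_{\tau,\lambda}=\lambda\tau\sqrt{2\pi}\,e^{\tau^2/2}\,\gamma .$$
Under this measure, the score at a fixed unit vector $x$ has density $\lambda e^{-u-u^2/2\tau^2}\le\lambda e^{-u}$. The component $a^\perp$ orthogonal to $x$ is an independent standard Gaussian vector in $x^\perp$. With $\Delta=\tau|y-x|$, we have
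$$u(y)=u(x)\langle x,y\rangle-\Delta^2/2+\tau\langle a^\perp,y-x\rangle. \tag{1}$$

We use three standard facts.

1. If disjoint regions of a Poisson process are inspected adaptively, the process on the uninspected region remains Poisson. If the inspected mass is always at most $\Lambda$, multiplying the intensity by $1+t$ changes the law of the observations by KL divergence at most $\Lambda t^2/2$.
2. A Gaussian vector conditioned on adaptively chosen linear measurements is Gaussian. Its covariance is the same as if those measurements had been fixed in advance.
3. Take $N\ge8/\alpha$ independent samples from a distribution on $\mathbb R^k$. The probability that they miss some halfspace of probability at least $\alpha$ is at most $2(2N)^{k+1}2^{-\alpha N/2}$ [BEHW89].

## 3 Construction

Put $\lambda=\delta/10$. We choose an integer $A$ large in terms of $\delta$, then $c$ small in terms of $A$ and $\delta$, and then $n$ large. Set
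$$R=A^{60},\qquad M_d=A^{2^d}\ \ (d\ge1),\qquad s_j=n^{-1/20}R^{-j}\ \ (j\in\mathbb Z),\qquad J=\Big\lfloor\frac{\ln(1/p)-4}{\lambda(1+1/A)}\Big\rfloor .$$
Since $c$ is small, $J\ge1$ and $R^J\le n^{1/100}$. Let $D$ be the least integer with $M_D\ge n^{1/10000}$, so that $M_D\le n^{1/5000}$. The body depends on one more parameter $\lambda_0\in[1,2]$.

> **Figure 1: the random body.** All Poisson processes are independent.
>
> **Levels $j=1,\dots,J$.** Level $j$ is a forest with depths $1,\dots,D$, in which each node $w$ carries a vector $a_w$. Put
> $$\tau_{j,d}=M_d^{25}/s_{j-1},\qquad h_j=n^{-1/4}A^{12j}.$$
> Put $\lambda_1=\lambda$ and $\omega_1=1$. For $d\ge2$ put $\lambda_d=M_d^2$ and $\omega_d=M_d^{-5}$.
>
> The roots form a Poisson process of intensity $\mu_{\tau_{j,1},\lambda_1}$. The children of each node of depth $d-1<D$ form a Poisson process of intensity $\mu_{\tau_{j,d},\lambda_d}$.
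>
> **Level $0$.** This level has only roots, with $\tau=n^{1/100}$ and intensity $\mu_{\tau,\lambda_0}$. Put $h_0=n^{-3/10}$.
>
> **Values.** Let $u_w$ be the score of $a_w$, with the $\tau$ of its level and depth. Summing over the path from the root to $w$, define
> $$\varphi_w(y)=\sum_{v\preceq w}\omega_{\mathrm{depth}(v)}\,u_v(y)=\langle b_w,y\rangle-\beta_w .$$
>
> **Body.** $K$ consists of the points $x$ with $|x|\le\sqrt n$ such that, for every level $j$ and every node $w$ of that level,
> $$(1-h_j\beta_w)|x|+h_j\langle b_w,x\rangle\le\sqrt n .$$

Every $\tau$ lies in $[n^{0.01},n^{0.07}]$, and $h_j\le n^{-0.24}$. Hence $h_j\beta_w<1$, and $K$ is convex.

The *value* of a tree at $y$ is the maximum of $\varphi_w(y)$ over its nodes. Let $f_j(y)$ be the largest value of a tree of level $j$, and put
$$F(y)=\max\Big\{0,\ \max_{0\le j\le J}h_jf_j(y)\Big\}.$$
For a unit vector $y$ and $t\ge0$, we have $ty\in K$ if and only if $t(1+F(y))\le\sqrt n$. From now on a *query* is a unit vector $y$, and its answer is the real number $F(y)$. This oracle is at least as strong as a membership oracle.

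Let $Y_j$ be the set of queries $y$ with $f_i(y)\le1/A$ for all $i$ with $j<i\le J$. Thus $Y_0\subseteq Y_1\subseteq\cdots$, and $Y_j$ contains every query when $j\ge J$. The main ingredient of both lower bounds is the following.

**Theorem 3.1.** *For any algorithm making at most $Q\le n^{1/10000}$ queries, $Y_0$ can be covered by balls centered at queries, with radii $\rho_i\ge s_0$, such that*
$$\mathsf E\sum_i(\rho_i/s_0)^{1/120}\le e^5\,Q\,p^{1-\delta}.$$

## 4 Concentration

Fix a level $j\ge1$. Write $\tau_d=\tau_{j,d}$ and $r_d=s_{j+2^d}$. The parameters satisfy
$$\tau_dr_\ell\le M_\ell^{-2}\ \ (\ell\ge d),\qquad 2\tau_dr_{d-1}\le M_d^{-2}\ \ (d\ge2),\qquad \tau_1As_j\le M_1^{-2}. \tag{2}$$

A chain $E_1\subseteq E_2\subseteq\cdots$ of finite sets of unit vectors is *tame* if each $E_\ell$ can be covered by $M_\ell$ balls of radius $r_\ell$ centered on the unit sphere. In the next two lemmas a tame chain is fixed.

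**Lemma 4.1.** *Let $g$ be a centered Gaussian vector with covariance at most $I$, let $x$ be a point, and put*
$$\Gamma_\ell(g,x)=\max_{y\in E_\ell}\frac{|\langle g,y-x\rangle|}{|y-x|+r_\ell}.$$
*Then $\mathsf P(\Gamma_\ell(g,x)>M_\ell/2+t)\le e^{-t^2/2}$ for $t\ge0$.*

**Proof.** We use Dudley's chaining argument. For $k\ge\ell$, let $\pi_k(y)$ be the center of a ball of the $k$-th cover that contains $y$. Then
$$y-x=(\pi_\ell(y)-x)+\sum_{k\ge\ell}\big(\pi_{k+1}(y)-\pi_k(y)\big).$$
The first term takes at most $M_\ell$ values and has length at most $|y-x|+r_\ell$. The $k$-th increment takes at most $M_k^3$ values and has length at most $2r_k$. Therefore
$$\mathsf E\,\Gamma_\ell=O\Big(\sum_{k\ge\ell}\frac{r_k}{r_\ell}\sqrt{\ln M_k}\Big)\le M_\ell/2 .$$
Since $\Gamma_\ell$ is a $1$-Lipschitz function of $g$, Gaussian concentration gives the tail bound. $\square$

The *excess* of a node $w$ of depth $d$ is
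$$X_w(y)=\max_{v\succeq w}\frac{\varphi_v(y)-\varphi_w(y)}{\omega_d}\ \ge0 .$$
It is independent of $a_w$. Let $\nu_d$ be the intensity of nodes of depth $d$ taken together with their subtrees. It is the product of $\mu_{\tau_d,\lambda_d}$ and the law of the descendants.

**Lemma 4.2.** *Let $\ell\ge d$ and $t\ge0$.*

*(a) $\nu_d\{\max_{E_\ell}(u+X)>t\}\le M_\ell^4e^{-t}$.*

*(b) The excess of a node of depth $d$ satisfies $\mathsf P(\max_{E_\ell}X>t)\le M_\ell^8\exp(-tM_d^5)$.*

*(c) Let $N\subseteq E_1$. Let $\mathcal C$ be a set of at most $M_d$ unit vectors such that every point of $N$ is within $M_d^{-2}/\tau_d$ of $\mathcal C$. Then*
$$\nu_d\{u<-1\text{ on all of }\mathcal C,\ \ \max_N(u+X)>0\}\le e^{-M_d}.$$

**Proof.** We use downward induction on $d$. Part (b) is trivial for $d=D$. For $d<D$ it follows from (a) for $d+1$ and $\ell+1$, because $\omega_d/\omega_{d+1}\ge M_d^5$.

Fix a unit vector $x$ and consider the points $y\in E_\ell$ with $\tau_d|y-x|\le M_\ell^{-2}$. Put
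$$\zeta=2M_\ell^{-2}\,\Gamma_\ell(a^\perp,x)+\max_{E_\ell}X ,$$
which is independent of $u(x)$. By (1) and (2), $u(y)+X(y)\le u(x)\langle x,y\rangle+\zeta$. Since $\langle x,y\rangle\in[1/2,1]$, the inequality $u(y)+X(y)>t$ forces $u(x)>t-2\zeta$.

This event has intensity at most $M_d^2e^{-t}\,\mathsf Ee^{2\zeta}$, and $\mathsf Ee^{2\zeta}\le4M_\ell^{1/2}$ by Lemma 4.1 and (b). Summing over the $M_\ell$ centers $x$ of the cover proves (a).

For (c), take $\ell=d$, $t=0$ and $x\in\mathcal C$. We then need $-2\zeta<u(x)<-1$. The total intensity is at most $M_d^3\,\mathsf E[e^{2\zeta};\,\zeta>1/2]$, which is below $e^{-M_d}$ by the same two tail bounds. $\square$

We next compute the measure of $K$. The standard lower tail bound for $\chi^2$ gives $\gamma((\sqrt n-t)B_n)\le e^{-t^2/4}$. Since $h_j\ge n^{-3/10}$, it follows that
$$\gamma\big\{x\in K:\ f_j(x/|x|)>n^{-1/10}\text{ for some }j\big\}\le\exp(-n^{1/10}). \tag{3}$$

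**Lemma 4.3.** *There are numbers $q_0=1-o(1)$ and $q\le\ln(1/p)-4$, not depending on $\lambda_0$, such that with probability $1-o(1)$ we have $K\supseteq B_n$ and*
$$\gamma(K)\in(1\pm n^{-1/20})\,\gamma(\sqrt nB_n)\,e^{-\lambda_0q_0-q}.$$
*On this event $\gamma(K)\ge p$.*

**Proof.** The expected number of nodes is at most $\exp(n^{1/5})$. So with probability $1-o(1)$ all of them have $|a_w|\le2\sqrt n$. Then $h_j|b_w|=O(n^{0.33})$, and $K\supseteq B_n$.

Let $Z_t$ be the normalized spherical measure of $\{y:f_j(y)\le t\text{ for all }j\}$. At a fixed $y$, the trees of level $0$ with positive value have intensity $\lambda_0q_0$, where $q_0=1-o(1)$. At a level $j\ge1$ their intensity is at most $\lambda\,\mathsf Ee^{X(y)}\le\lambda(1+1/A)$, by Lemma 4.2(b) applied to a single point. Let $q$ be the sum of these $J$ intensities. Then $\mathsf EZ_0=e^{-\lambda_0q_0-q}\ge p$.

Suppose $|y-y'|\ge1$ and a tree is positive at both points. One possibility is that its root has excess above $\tau^2/10$ at one of them, which has intensity at most $e^{-\tau^2}$ by Lemma 4.2(b). Otherwise its root satisfies $\langle a,y+y'\rangle\ge1.8\tau$. Since $|y+y'|^2\le3$, this has intensity $O(\tau e^{-0.04\tau^2})$. Independent uniform points $y,y'$ are closer than $1$ with probability at most $e^{-n/8}$. Hence $\mathsf EZ_0^2\le(1+1/n)(\mathsf EZ_0)^2$.

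On $[0,\infty)$, the values at $y$ of the trees of one level have intensity density at most $2$. For $t=n^{-1/10}$ this gives $\mathsf E(Z_t-Z_0)=O(Jt)\,\mathsf EZ_0$. By (3),
$$\gamma(\sqrt nB_n)Z_0\le\gamma(K)\le\gamma(\sqrt nB_n)Z_t+\exp(-n^{1/10}).$$
The estimate now follows from the inequalities of Chebyshev and Markov. The last assertion uses $\gamma(\sqrt nB_n)\ge1/2$. $\square$

## 5 Covering the queries

This section proves Theorem 3.1. We may assume that the algorithm is deterministic and makes at most $Q$ queries on any sequence of answers.

Fix a level $j\ge1$. For a point $z$ and a given time, let $E_\ell$ be the set of queries made so far that lie in $Y_{j+2^\ell}$ and within $s_{j-2^\ell}/4$ of $z$. These sets increase with $\ell$ and eventually contain every query made so far.

- The point $z$ is *tame* at that time if this chain is tame. Once lost, tameness is never regained.
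- A query $z\in Y_j$ is *fresh* if it is tame when it is made and no earlier query in $Y_j$ is within $s_{j-1}/8$ of it.
- A fresh query $z$ is *blocked* if $Y_{j-1}$ contains no query that is within $As_j$ of $z$ and is made while $z$ is tame.

Define
$$H(y)=\max\Big\{0,\ \max_{i>j}h_if_i(y)\Big\}\Big/h_j .$$
A tree of level $j$ whose value at $y$ is at most $H(y)$ does not affect $F(y)$. Let $\mathcal F_t$ be generated by all levels other than $j$, together with the trees of level $j$ whose value exceeded $H$ at some query before time $t$. The $t$-th query is $\mathcal F_t$-measurable, and so is its freshness.

**Lemma 5.1.** *Conditionally on $\mathcal F_t$, if the $t$-th query is fresh, then it is blocked with probability at least $\lambda-\lambda^2$.*

The proof occupies Sections 5.1–5.3.

### 5.1 Simulating one tree

Let $z$ be the $t$-th query. Let $\mathcal U$ be the set of trees whose value is at most $H$ at every earlier query. Given $\mathcal F_t$, the trees of level $j$ in $\mathcal U$ form a Poisson process.

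Let $\mathcal H$ be the set of trees whose root has score in $[2/A,A]$ at $z$. Then $\lambda(1-O(1/A))\le\nu_1(\mathcal H)\le\lambda$. Condition also on all trees outside $\mathcal H\cap\mathcal U$.

For $T\in\mathcal H$, consider the run in which $T$ is added to these trees from time $t$ on. Call $T$ *good* if $T\in\mathcal U$ and $z$ is blocked in this run. We will show that a tree drawn from $\nu_1$ conditioned on $\mathcal H$ is good with probability $1-O(1/A)$. The probability that $\mathcal H\cap\mathcal U$ contains exactly one tree, and that this tree is good, is then at least
$$e^{-\lambda}\lambda\,(1-O(1/A))\ge\lambda-\lambda^2 .$$
This will prove the lemma.

Call a query *near* if it is in $Y_j$ and within $s_{j-1}/8$ of $z$. Near queries belong to $E_1$, and $z$ is the first of them. We simulate the run with $T$ from time $t$, stopping just before $z$ ceases to be tame or when the algorithm ends. Nearness and tameness can be checked without looking at $T$. The simulation maintains the following data.

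**Nets.** For $1\le d<D$, a near query joins $\mathcal C_d$ if it is more than $2r_d$ from all current points of $\mathcal C_d$. Every near query joins $\mathcal C_D$, and $\mathcal C_0=\{z\}$. Tameness and the bound $Q\le M_D$ give $|\mathcal C_d|\le M_d$ for $d\ge1$. Let $V_d$ be the span of $\mathcal C_1\cup\dots\cup\mathcal C_d$, so that $\dim V_d\le2M_d$.

**Known nodes.** The root is known, and its *home* is $z$. A node of depth $d\ge2$ becomes known as soon as its parent is known and its score is at least $-1$ at some point of $\mathcal C_{d-1}$. The earliest such point is its home.

The children of one parent with one home form a *brood*. When it is formed, a brood is a Poisson process of mass at most $eM_d^2$, on a region defined by the projection to $V_{d-1}$. We regard the root as a brood by itself.

If a brood has more than $4M_d^2$ members, we keep that many at random and count the simulation as failed. By induction there are at most $M_d^6$ known nodes and at most $M_d^4$ broods of depth $d$.

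**Exposed data.** At each near query we update the nets and then go through the depths in increasing order. We find the newly known nodes, and expose the projection $P_{V_d}b_w$ for every known node $w$ of depth $d$.

**Answers.** At a near query $y$, we replace the value of $T$ by the maximum of $\varphi_w(y)$ over the known nodes of depth $D$. These numbers are exposed, because $y\in V_D$. At every other query we ignore $T$.

The simulated queries are thus functions of the exposed data. In what follows, $E_\ell$ and $\mathcal C_d$ refer to the end of the simulation unless we specify another time.

### 5.2 What is known about a node

For a known node $w$ of depth $d$, let $m_w$ be the conditional mean of $a_w$ given the final exposed data and all nodes of $T$ of smaller depth. Let $m_w^\perp$ be its component orthogonal to the home of $w$.

**Lemma 5.2.** *With probability $1-O(1/A)$, the simulation does not fail and the following hold.*

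*(i) Every known node $w$ of depth $d$ with home $x$ has $|u_w(x)|\le M_d$ and $|m_w^\perp|\le2M_d$.*

*(ii) For $2\le d\le D$ and $x'\in\mathcal C_{d-1}$, every known node of depth $d-1$ has a child with score at least $1$ at $x'$.*

**Proof.** Fix $d$, write $M=M_d$, and reveal all nodes of smaller depth in advance.

When a node of depth $e\ge2$ becomes known, the exposed data determine its projection to $V_{e-1}$, and the event of becoming known depends only on that projection. Its remaining components start as independent standard Gaussians. The same holds for the root and the span of $z$. All further observations are linear. So at every time, the known nodes of depth $d$ are conditionally independent Gaussian vectors.

Let $\Sigma_w$ be the conditional covariance of $a_w$. It is at most the projection $P^\perp$ onto the orthogonal complement of the current $V_d$.

*Step 1: descendants reveal little.* We claim that after each query
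$$\operatorname{tr}(P^\perp-\Sigma_w)\le\eta:=3M^{-16}. \tag{4}$$
Choose an orthonormal basis adapted to $V_d\subseteq\dots\subseteq V_D$. The observations decouple along its directions.

In a direction of $V_e\ominus V_{e-1}$ with $e>d$, we observe the coordinate of $b_v$ for the known descendants $v$ of depth at least $e$. Given the observations at depth $e$, the deeper ones say nothing about $a_w$. Even if the intermediate vectors are revealed, we have at most $M_e^6$ observations of $\omega_d\tau_d$ times the coordinate of $a_w$. Each has independent noise of standard deviation $\omega_e\tau_e$.

Now $\omega_d\tau_d/(\omega_e\tau_e)\le M_e^{25/2-20}$. So the variance in this direction drops by at most $M_e^6M_e^{-15}$. There are at most $2M_e$ such directions, and $\sum_{e>d}2M_e^{-8}\le\eta$. This proves (4).

*Step 2: comparison with independent coordinates.* Fix a brood, and let $W$ be the space $V_d$ at the time the brood is formed. Let $e_1,\dots,e_k$ be the orthonormal directions that are later added to $V_d$, where $k\le2M$ is random.

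For a member $w$ put $\xi_i=\langle a_w,e_i\rangle$. Let $\alpha_i$ and $v_i$ be its conditional mean and variance just before it is exposed. By (4), $1-\eta\le v_i\le1$. Define
$$Z_{w,i}=\frac{\xi_i-\alpha_i}{\sqrt{v_i}},\qquad \tilde a_w=P_Wa_w+\sum_{i\le k}Z_{w,i}\,e_i .$$
At each step, the variables $Z_{w,i}$ for the different members are independent standard Gaussians, independent of the past.

Apply the law of total variance to the component of $a_w$ orthogonal to $W$, and use (4) at the end of the simulation. This gives
$$\mathsf E\Big[\sum_i\xi_i^2+|P^\perp m_w|^2\Big]\le\mathsf Ek+\eta .$$
On the other hand, $\mathsf E\sum_i\xi_i^2\ge\mathsf E\sum_i\alpha_i^2+(1-\eta)\mathsf Ek$. Consequently
$$\mathsf E|m_w-\tilde a_w|^2=\mathsf E\Big[\sum_i\big(\alpha_i^2+(1-\sqrt{v_i})^2\big)+|P^\perp m_w|^2\Big]\le(2M+1)\eta+2M\eta^2\le7M^{-15}.$$
There are at most $M^6$ known nodes of depth $d$. By Markov's inequality, except with probability $7M^{-5}$ all of them satisfy
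$$|m_w-\tilde a_w|\le M^{-2}. \tag{5}$$

*Step 3: properties of the comparison vectors.* Write each $\tilde a_w$ in a basis of $W$ followed by $e_1,\dots,e_k$. Pad it with independent standard Gaussians to length $2M$.

For $d\ge2$, these vectors form a Poisson process in $\mathbb R^{2M}$, provided we also give independent Gaussian coordinates to any discarded members. Its intensity is determined when the brood is formed. It is the corresponding marginal of $\mu_{\tau_d,\lambda_d}$ restricted to the region of the brood. Except with probability $e^{-M/2}$:

- the brood has at most $4M^2$ members;
- each vector has score at most $M$ at the home $x$, and its component orthogonal to $x$ has length at most $M$;
- every halfspace of intensity at least $M^{3/2}/8$ contains one of the vectors.

The first two statements are Poisson and Gaussian tail bounds, and they also hold for the root. For the third, we may assume that the total mass is at least $M^{3/2}/8$. Condition on the number of points, which lies between half its mean and $4M^2$ except with probability $e^{-M}$. Fact 3 then bounds the failure probability by $2(8M^2)^{2M+1}2^{-M^{3/2}/32}$.

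Summed over all broods and depths, the exceptional probabilities total $O(1/A)$. Statement (i) follows from (5).

For (ii), the halfspace $\{u(x')\ge2\}$ has intensity at least $M^2/8$. It is covered by the regions of the at most $M_{d-1}=\sqrt M$ broods of the given parent. One of these broods therefore has a member $w$ such that $\tilde a_w$ has score at least $2$ at $x'$.

By (1), the home $x$ of this member satisfies $\tau_d|x'-x|\le3M$. Since $x'\in V_d$, we have $\langle a_w,x'\rangle=\langle m_w,x'\rangle$. Also $m_w-\tilde a_w$ is orthogonal to $x$. So (5) gives $u_w(x')\ge2-3/M\ge1$. $\square$

### 5.3 Correctness of the simulation

**Lemma 5.3.** *With probability $1-O(1/A)$, the conclusions of Lemma 5.2 hold, and so do the following for every depth $d$.*

*(a) Let $w$ be known, of depth $d$ and with home $x$. For $\ell\ge d$, $y\in E_\ell$ and $\Delta=\tau_d|y-x|$,*
$$u_w(y)\le2M_\ell+3M_\ell\Delta-\Delta^2/2\le5M_\ell^2 .$$

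*(b) Let $w$ be known and of depth $d$, let $y$ be near, and let $x'\in\mathcal C_{d-1}$ satisfy $\tau_d|y-x'|\le M_d^{-2}$. If $u_w\ge-1$ at $y$ or at $x'$, then $|u_w(y)-u_w(x')|\le13/M_d$.*

*(c) Let $w$ be a node of depth $d$ that never becomes known but has a known parent. Then $u_w+X_w\le M_\ell$ on $E_\ell$ for all $\ell\ge d$, and $u_w+X_w\le0$ at all near queries.*

**Proof.** Condition on the final exposed data and the nodes of smaller depth. The chain $(E_\ell)$ is then fixed and tame, and $g=a_w-m_w$ is a centered Gaussian vector with covariance at most $I$.

Apply Lemma 4.1 and take a union bound over all known nodes. Except with probability $O(1/A)$, each of them has $\Gamma_\ell(g,x)\le M_\ell$ for all $\ell\ge d$, and $\Gamma_d(g,x')\le M_d$ for all $x'\in\mathcal C_{d-1}$.

Since $a_w^\perp=m_w^\perp+g$, equations (1) and (2) give
$$u_w(y)\le M_d-\Delta^2/2+2M_d\Delta+M_\ell(\Delta+1).$$
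This proves (a).

In (b), both $y$ and $x'$ lie in $E_d$, and part (a) shows that they are within $8M_d/\tau_d$ of the home. Subtract the two instances of (1). The first term changes by at most $1/M_d$, and the second by at most $8/M_d$. The contributions of $m_w^\perp$ and $g$ each change by at most $2/M_d$.

For (c), the children of a known node that lie outside the regions of its broods have never been inspected. Given the exposed data, they form a Poisson process with intensity at most $\nu_d$. Apply Lemma 4.2(a) with $t=M_\ell$, and Lemma 4.2(c) with $\mathcal C=\mathcal C_{d-1}$, whose hypothesis holds by (2). Summing over $\ell$, the known parents and the depths gives an exceptional probability of $O(1/A)$. $\square$

**Proof of Lemma 5.1.** We show that $T$ is good on the event of Lemma 5.3.

*Queries that are not near.* Let $y$ be such a query, possibly made before time $t$. Let $\ell$ be least with $y\in E_\ell$. We claim that
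$$H(y)\ge M_\ell^5\qquad\text{or}\qquad\tau_1|y-z|\ge M_\ell^5 . \tag{6}$$
Note that $y\notin Y_{j+i}$ implies $H(y)>A^{12i+11}$. If $\ell=1$, then $y\notin Y_j$ or $|y-z|>s_{j-1}/8$. If $\ell\ge2$, then $y\notin Y_{j+2^{\ell-1}}$ or $|y-z|>s_{j-2^{\ell-1}}/4$. Each of these cases gives (6).

By (a) and (c), the excess of the root at $y$ is at most $\sum_{d\ge2}5\omega_dM_{\max(d,\ell)}^2\le M_\ell^2$. By (a) for the root, the value of $T$ at $y$ is then at most $6M_\ell^2$, and it is negative in the second case of (6). In both cases it is at most $H(y)$.

Thus ignoring $T$ gives the correct answer. No query before time $t$ is near, so this also shows that $T\in\mathcal U$.

*Near queries.* Let $y$ be near. By (a) and (c), every node of depth $d$ that eventually becomes known has excess at $y$ at most
$$\sum_{e>d}5\omega_eM_e^2/\omega_d\le6/M_d\le1/2 .$$

Let $v$ be a node of depth $d-1<D$ that is known when $y$ is answered. At that time some $x'\in\mathcal C_{d-1}$ is within $2r_{d-1}$ of $y$.

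Consider a child $w$ of $v$ that is not yet known. If it never becomes known, then $u_w(y)+X_w(y)\le0$ by (c). If it becomes known later, then $u_w(x')<-1$, so $u_w(y)<-1/2$ by (b), and again $u_w(y)+X_w(y)\le0$. Hence no node in the subtree of $w$ has a larger value than $v$.

On the other hand, Lemma 5.2(ii) provides a child of $v$ with score at least $1$ at $x'$. This child is already known, and by (b) its score at $y$ is positive. It follows that the value of $T$ at $y$ is attained at a currently known node of depth $D$. So the simulated answer is correct.

The simulation therefore coincides with the true run for as long as $z$ is tame. Suppose that a query $y\in Y_{j-1}$ from this period were within $As_j$ of $z$. It would be near. Then (2) and part (b), applied to the root, would give
$$f_j(y)\ge2/A-13/A^2>1/A,$$
contradicting $y\in Y_{j-1}$. Hence $z$ is blocked. $\square$

### 5.4 Weight of the cover

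**Proof of Theorem 3.1.** We maintain a growing family $\mathcal K_j$ of balls that covers $Y_j$. All balls are centered at queries and have radius at least $s_j$. A ball of radius $\rho$ in $\mathcal K_j$ has *weight* $(\rho/s_j)^{1/120}\ge1$, and $W_j$ is the final total weight. The weight is subadditive in $\rho$, and $R^{1/120}=A^{1/2}$.

For $j\ge J$, the family $\mathcal K_j$ has one ball of radius $s_j$ for each query, so $W_j\le Q$. After each query $y$, for $j=J,\dots,1$ in turn, we update $\mathcal K_{j-1}$ by the rules below. Here $i$ ranges over $2,4,8,\dots$.

1. Copy each new ball of $\mathcal K_j$ of weight above $2$, increasing its radius by $s_{j-1}$.
2. For each $i$, copy each new ball of $\mathcal K_{j+3i}$ of radius above $s_{j+i}$, increasing its radius by $s_{j-i}$.
3. Suppose $y\in Y_{j-1}$ is uncovered and, for some $i$, more than $A^i$ balls of $\mathcal K_{j+3i}$ have centers within $s_{j-i}/2$ of $y$. Add the ball of radius $s_{j-i}$ around $y$, for the least such $i$.
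4. If $y\in Y_{j-1}$ is still uncovered, add the ball of radius $s_{j-1}$ around $y$.

Put $\lambda'=\lambda-\lambda^2$ and $\theta_0=1/(1+\lambda')$. We bound the weight added by each rule.

*Rule 1.* A ball of weight $w>2$ produces one of weight at most $wA^{-1/2}+1\le\theta_0w$.

*Rule 2.* A copied ball has weight $w>A^i$. Its copy has weight at most $wA^{-3i/2}+A^{i/2}\le2A^{-i/2}w$.

*Rule 3.* The balls added for one value of $i$ have centers more than $s_{j-i}$ apart. So there are at most $A^{-i}W_{j+3i}$ of them, and each has weight at most $A^{i/2}$.

*Rule 4.* Call a ball of $\mathcal K_j$ *small* if its weight is at most $2$. A small ball has diameter at most $As_j$. Assign each query in $Y_j$, when it is made, to the oldest ball of $\mathcal K_j$ that contains it. The first query assigned to a small ball is a *site*. Whether the $t$-th query is a site is $\mathcal F_t$-measurable.

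Let $y$ trigger Rule 4. By Rule 1, it is assigned to a small ball. Let $z(y)$ be the site of that ball. The points that trigger Rule 4 are more than $s_{j-1}$ apart, so their sites are distinct.

We claim that $z(y)$ is tame when $y$ is made. Consider the queries in $Y_{j+i}\subseteq Y_{j+3i}$ that are within $s_{j-i}/4$ of $z(y)$. Any ball of $\mathcal K_{j+3i}$ containing one of them has radius at most $s_{j+i}$, since otherwise Rule 2 would have covered $y$. Its center is therefore within $s_{j-i}/2$ of $y$. By Rule 3 there are at most $A^i$ such balls. Taking $i=2^\ell$ proves the claim. In particular, $z(y)$ is not blocked.

Let $S_1$ and $S_2$ count the points $y$ for which $z(y)$ is fresh and not fresh, respectively. Let $U$ count the sites that are not of the form $z(y)$.

Every blocked site is counted in $U$. Summing Lemma 5.1 over time shows that the expected number of blocked sites is at least $\lambda'$ times the expected number of fresh sites. Hence
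$$\mathsf ES_1\le(1/\lambda'-1)\,\mathsf EU .$$

If $z(y)$ is not fresh, then some earlier query in $Y_j$ lies within $s_{j-1}/8$ of it. That query was assigned to a small ball, since otherwise Rule 1 would have covered $y$. The site of that ball precedes $z(y)$ and is within $s_{j-1}/4$ of $y$. By the separation of the points $y$, these sites are distinct and are all counted in $U$. So $S_2\le U$.

Adding the two bounds gives $\mathsf EU\ge\lambda'\,\mathsf E(S_1+S_2)$. The number of sites is $S_1+S_2+U$, and it is at most the total weight of the small balls. In expectation, Rule 4 therefore adds at most $\theta_0$ times that weight.

Combining the four rules,
$$\mathsf EW_{j-1}\le\theta_0\,\mathsf EW_j+3\sum_{i=2,4,8,\dots}A^{-i/2}\,\mathsf EW_{j+3i}.$$
Let $\theta=e^{-\lambda+2\lambda^2}$, so that $1/2<\theta_0<\theta<1$. For large $A$ we have $\theta_0+3\sum_i(8/\sqrt A)^i\le\theta$. The bound $\mathsf EW_j\le Q\theta^{J-j}$ holds for $j\ge J$, and downward induction extends it to all $j\ge0$. Finally, $\theta^J\le e^5p^{1-\delta}$ by the choice of $J$. $\square$

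## 6 Analysis of volume and sampling

Since $c$ is small, every query count in this section is at most $n^{1/10000}$.

### 6.1 Volume

**Proof of Theorem 1.1(a).** Suppose that an algorithm makes $Q\le c\,p^{-1+\delta}\varepsilon^{-2}$ queries. Run it on the bodies with $\lambda_0=1$ and with $\lambda_0=1+10\varepsilon$.

By Lemma 4.3, both satisfy the promise with probability $1-o(1)$. Their measures are concentrated, to relative error $o(\varepsilon)$, around two numbers whose ratio is at least $e^{9\varepsilon}$. A correct algorithm must therefore have output laws at total variation distance at least $1/2-o(1)$. We show that the distance is much smaller.

Put $k=100e^5c/\varepsilon^2$. By Theorem 3.1, for either value of $\lambda_0$, the cover of $Y_0$ has weight at most $k$ with probability at least $0.99$. In that case it has at most $k$ balls, each of radius at most $s_0k^{120}\le n^{-1/40}$.

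Consider a modified run. At a query $y\in Y_0$ we inspect the region $\{u(y)>0\}$ of level $0$, and at other queries we inspect nothing of that level. The answers use all higher levels, but only those roots of level $0$ that have been found.

Outside $Y_0$ the higher levels already contribute more than $h_1/A$ to $F$. The two runs therefore agree unless an uninspected root has score above $h_1/(Ah_0)\ge n^{1/20}$ at some query. This has probability at most $2Q\exp(-n^{1/20})=o(1)$.

Write $\mu=\mu_{\tau,1}$ with $\tau=n^{1/100}$. If $|y-x|\le n^{-1/40}$, then (1), with the roles of $x$ and $y$ exchanged, gives
$$\mu\{u(y)>0,\ u(x)<-1\}\le\exp(-n^{1/50}).$$
So the queries in one ball of the cover, with center $x$, inspect $\mu$-mass at most $\mu\{u(x)\ge-1\}+o(1)\le3$.

Halt the modified run just before its inspected $\mu$-mass would exceed $3k$. For either value of $\lambda_0$, the halted run differs from the true run with probability at most $0.01+o(1)$.

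Condition on the levels $1,\dots,J$ and on the random bits of the algorithm. By Fact 1, the two halted runs have KL divergence at most $150k\varepsilon^2$, which is below $0.01$ for small $c$. By Pinsker's inequality, the two true output laws are within total variation distance $0.1+o(1)$. This is a contradiction. $\square$

**Proof of Theorem 1.1(b).** Take $\lambda_0=1$, and let $K'$ be the intersection of $K$ with the ball of radius $\sqrt n/(1+h_0)$. Then $K'$ contains $B_n$ whenever $K$ does, and
$$\gamma(K')\le\exp(-n^{2/5}/16)\le\exp(-n^{1/3}).$$
The oracle for $K'$ returns $\max\{F,h_0\}$, which equals $F$ outside $Y_0$. With at most $c\,p^{-1+\delta}$ queries, Theorem 3.1 shows that $Y_0$ is empty with probability at least $1-e^5c$. On this event the runs on $K$ and $K'$ are identical. Since $\gamma(K)\ge p$ with probability $1-o(1)$, the algorithm cannot succeed with probability $3/4$ on both. $\square$

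### 6.2 Sampling

**Proof of Theorem 1.3.** Take $\lambda_0=1$, and suppose that the algorithm makes $Q\le c\,k\,p^{-1+\delta}$ queries. Append the directions of its $k$ outputs as further queries.

Suppose that $K$ satisfies the promise, and consider $k$ independent samples from $\gamma$ conditioned on $K$. By (3), their directions satisfy $f_j\le1/A$ for all $j$, except with probability $k\exp(-n^{1/10})/p$. The directions are pairwise at distance at least $1$, except with probability $k^2e^{-n/8}/p^2$.

The outputs of the algorithm therefore have both properties with probability at least $1/2-o(1)$. In that case any cover of $Y_0$ either has $k$ balls or has a ball of radius at least $1/2$. Either way its weight is at least $k$. Theorem 3.1 now gives
$$(1/2-o(1))\,k\le e^5(Q+k)\,p^{1-\delta}\le e^5(c+\sqrt c\,)\,k ,$$
which is false for small $c$. $\square$

## 7 Concluding remarks

1. The only properties of the target measure that we used are rotation invariance, the bound $\gamma(\sqrt nB_n)\ge1/2$, and the lower tail of the radius. The uniform measure on $\sqrt nB_n$ has all three. Theorems 1.1 and 1.3 therefore also hold for the volume of, and uniform sampling from, a convex body that contains $B_n$ and fills at least a fraction $p$ of that ball.
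2. We have not optimized $c$, and the proof does not identify the best exponent of $n$ for sets of inverse polynomial measure. We also do not know whether the loss of $p^\delta$ can be removed while keeping the dimension polynomial.
3. The proof depends on each query revealing only one new direction of a leaf. A separation oracle would reveal the whole normal vector, so our argument gives no lower bound in that model.
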